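# Switching to Thompson Sampling: Optimal Warm Starts for Incentivized Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized exploration, a bandit algorithm recommends arms to selfish agents, and each recommendation must be Bayesian incentive-compatible (BIC). For $K$ arms with independent priors, Sellke and Slivkins proved that Thompson Sampling is BIC once every arm has almost surely been sampled $O(\varepsilon^{-2}\log(1/\delta))$ times, where $\varepsilon$ and $\delta$ are parameters of the prior. Collecting such data in a BIC way can take $e^{\Omega(K)}$ rounds, even if each arm has one of two fixed priors.

We prove the same conclusion under a weaker hypothesis, which lets some arms go unsampled. Consequently, for every finite collection of priors satisfying pairwise non-dominance, a BIC algorithm can hand over to unmodified Thompson Sampling after $O(K)$ rounds. If the initial samples are purchased instead, their total number drops from $O(\varepsilon^{-2}K\log(1/\delta))$ to $O(\varepsilon^{-2}(K+\log(1/\delta)))$. With no initial samples, Thompson Sampling issues at most $4K/\varepsilon^2$ non-BIC recommendations in expectation. All three bounds are worst-case optimal up to constant factors.

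## 1 Introduction

A platform that recommends products learns about them only from the users who try them. Each user wants the product that looks best today, while the platform needs somebody to try the others. By keeping its data private, the platform can make such trials acceptable: a user who is sent to an unpromising option cannot tell an experiment from inside knowledge.

This problem was formalized as *incentivized exploration* in [4, 6]. A bandit algorithm recommends one of $K$ arms in each round. The mean rewards $\mu_1,\dots,\mu_K$ come from a commonly known prior, and the algorithm is *BIC* if every agent does best by complying.

Sellke and Slivkins [11] showed that for independent priors a custom algorithm is needed only at the beginning. Let $A^*$ be the best arm, and put
$$\varepsilon=\min_{i\ne j}\mathbb E[(\mu_i-\mu_j)_+],\qquad \delta=\min_i\Pr[A^*=i].$$
Their main theorem says that Thompson Sampling is BIC after a *warm start* that almost surely contains $N_{\rm TS}=C\varepsilon^{-2}\log(1/\delta)$ samples of every arm.

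They also study the cost of collecting these samples when the priors come from a fixed finite collection. For "easy" collections they need $\tilde O(KN_{\rm TS})$ rounds, which is quadratic in $K$ in general. For "hard" collections, even one sample of every arm takes $e^{\Omega(K)}$ rounds. This already happens when $K-1$ means are uniform on $[0,1]$ and the last is uniform on $[0,1/3]$.

Later work extends the theorem to combinatorial semi-bandits [2], linear bandits [10], and correlated priors with private agent types [3]. Each extension still asks that every arm, atom or direction be explored first. For $K$-armed bandits, the requirement in [3] has the same form as $N_{\rm TS}$. Schiffer and Sellke [9] show that complete exploration takes polynomial time for linear bandits on the unit ball. In the example above, complete exploration is provably slow.

**The question.** We ask how soon Thompson Sampling can take over, without insisting that every arm be sampled beforehand. The *switching time* $T_{\rm sw}$ is the least $T_0$ such that some BIC algorithm runs Thompson Sampling, on all data collected so far, in every round after $T_0$.

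**Results: a weaker hypothesis.** Theorem 3.1 contains the theorem of [11] and relaxes its hypothesis in two ways. First, after $O(\varepsilon^{-2})$ samples, an arm may be dropped as soon as its posterior mean is close to its empirical mean. Second, an arm needs no samples when another arm's mean exceeds the top of its support.

**Results: linear switching time.** Theorem 4.5 gives a BIC algorithm that meets the weaker hypothesis in $O(K)$ rounds for every finite collection. Thus the polynomial versus exponential dichotomy, which is real for sampling all arms, disappears for Thompson Sampling. The Bayesian regret of the combined algorithm is $O(\sqrt{KT})+O_{\mathcal C}(K)$, where $\mathcal C$ is the collection and $T$ is the horizon.

| Cost of reaching Thompson Sampling | From [11] | This paper (tight) |
|---|---|---|
| BIC rounds, easy finite collection | $\tilde O_{\mathcal C}(K^2)$ | $O_{\mathcal C}(K)$ |
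| BIC rounds, hard finite collection | $e^{\Omega_{\mathcal C}(K)}$ | $O_{\mathcal C}(K)$ |
| Purchased rounds, fixed in advance | $O(\varepsilon^{-2}K\log\frac1\delta)$ | $O(\varepsilon^{-2}(K+\log\frac1\delta))$ |
| Expected non-BIC recommendations | as above, with a purchased start | $4K\varepsilon^{-2}$, with no warm start |

Since $\log(1/\delta)$ can be linear in $K$, the last two rows save up to a factor of $K$.

**Techniques.** Three ingredients are new here.

- Stopping when the posterior and empirical means agree makes the posterior mean accurate for *every* realization of the means. Conditioning on the rare event $\{A^*=i\}$ then costs nothing.
- We group the arms by the tops of their supports, and explore a group only if all earlier arms look low enough for it to win. This test almost always passes when the samples are needed, and conditioning on it makes the group easy to explore.
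- For Thompson Sampling without a warm start, we track the event that one given arm is best and another is second.

We borrow several other ingredients. Hiding exploration among more attractive recommendations is due to [6]. From [11] we take the monotonicity in Lemma 2.1, bootstrapping from all-zero rewards, exponential growth of the exploration probability, and the use of one random arm to pay for exploring the others. The square-root potential in Lemma 3.6 is that of [5], which refines the information-ratio method of [8].

**Discussion and open questions.** Our guarantees are exact and hold for agents who know their arrival round. Approximate guarantees without a warm start, for agents uncertain about their arrival, appear in [7]. We do not improve the exponential dependence of BIC data collection on the strength of beliefs. We also leave open the best exponent of $\alpha$ in Theorem 4.5, and an instance-by-instance characterization of $T_{\rm sw}$.

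**Organization.** Section 3 analyzes Thompson Sampling, Section 4 constructs the BIC warm start, and Section 5 proves the lower bounds.

## 2 Preliminaries

**The model.** There are $K\ge2$ arms, with means $\mu_i\in[0,1]$ drawn independently from known priors. In round $t$ the algorithm recommends $A_t$ and observes a Bernoulli reward with mean $\mu_{A_t}$. Recommendation $i$ is *BIC in round $t$* if, assuming earlier agents complied,
$$\mathbb E[(\mu_i-\mu_j)\mathbf 1\{A_t=i\}]\ge0\qquad\text{for all }j.$$
A round or an algorithm is BIC if all its recommendations are.

Write $\mu_i^0=\mathbb E[\mu_i]$ and order the arms so that $\mu_1^0\ge\dots\ge\mu_K^0$. As in [11], we assume *pairwise non-dominance*: for some $\alpha>0$,
$$\mathbb E[(\mu_j^0-\mu_k)_+]\ge\alpha\qquad\text{for all }j\ne k. \tag{2.1}$$
Apart from degenerate cases, if this fails then some arm is never recommended by any BIC algorithm [11].

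**Conventions.** Ties in $A^*$ go to the smallest index. Let $s_j$ be the largest point in the support of $\mu_j$, and let
$$\delta_i=\Pr[A^*=i],\qquad \gamma=\min_{i\ne j}\mathbb E[\mu_i-\mu_j\mid A^*=i].$$
A conditional gap of this kind is also used in [10].

The $\sigma$-algebra $\mathcal F_t$ contains everything the algorithm has seen or drawn in the first $t$ rounds. We write $\mathbb E^t$ and $\Pr^t$ for conditioning on it. The posterior is a product measure, also at bounded stopping times.

We view the rewards of arm $j$ as read from a *tape* of independent Bernoulli$(\mu_j)$ entries. Let $\bar X_{j,n}$ be the average of the first $n$ entries, and let $\tilde\mu_{j,n}$ be the posterior mean of $\mu_j$ given these entries.

**Tools.** The FKG inequality says that two bounded functions of independent real variables are nonnegatively correlated if, in each coordinate, they are monotone in the same direction.

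Let $B_{ij}\supseteq\{A^*=i\}$ be the event that $i$ is best among the arms other than $j$. By FKG,
$$\mathbb E[(\mu_i-\mu_j)\mathbf 1\{A^*=i\}]=\mathbb E[(\mu_i-\mu_j)_+\mathbf 1_{B_{ij}}]\ge\varepsilon\Pr[B_{ij}]. \tag{2.2}$$
FKG also gives $\delta_i\ge\prod_{j\ne i}\Pr[\mu_i>\mu_j]$. Together with Jensen's inequality, these bounds yield
$$\alpha\le\varepsilon\le\gamma,\qquad \delta\ge\varepsilon^{K-1}. \tag{2.3}$$

Given $\mu=(\mu_1,\dots,\mu_K)$, the averages $\bar X_{j,n}$ form a reverse martingale. For $\xi_{j,n}=\sup_{m\ge n}|\bar X_{j,m}-\mu_j|$, Doob's inequalities therefore give
$$\mathbb E[\xi_{j,n}\mid\mu]\le n^{-1/2},\qquad \Pr[\xi_{j,n}>x\mid\mu]\le\frac1{4nx^2}. \tag{2.4}$$

**Thompson Sampling.** In round $t+1$, Thompson Sampling recommends $i$ with probability $\Pr^t[A^*=i]$. For a bounded stopping time $\tau$, define
$$c_{ij}(\tau)=\mathbb E\big[(\mu_j-\mathbb E^\tau[\mu_j])\,\mathbf 1\{A^*=i\}\big].$$
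If Thompson Sampling is used in round $t+1$, then $\Pr[A_{t+1}=i]=\delta_i$, and
$$\mathbb E[\mu_j\mid A_{t+1}=i]=\mathbb E\big[\mathbb E^t[\mu_j]\mid A^*=i\big]=\mathbb E[\mu_j\mid A^*=i]-c_{ij}(t)/\delta_i. \tag{2.5}$$
Indeed, the first two expressions both equal $\mathbb E[\mathbb E^t[\mu_j]\Pr^t[A^*=i]]/\delta_i$.

**Lemma 2.1 (essentially [11]).** *Under any algorithm, $c_{ii}(\tau)\ge0$ and $c_{ij}(\tau)\le0$ for $j\ne i$. If $\tau\le\tau'$ are bounded stopping times, then $|c_{ij}(\tau')|\le|c_{ij}(\tau)|$ for all $i,j$.*

*Proof.* The quantity $c_{ij}(\tau)$ is the expected posterior covariance of $\mu_j$ and $\mathbf 1\{A^*=i\}$, so FKG gives the signs.

The process $\mathbb E^t[\mu_j]\Pr^t[A^*=i]$ is a product of two martingales, so its drift is the conditional covariance of their increments. The first factor moves only when $j$ is sampled. In that case, reward $1$ gives a stochastically larger posterior for $\mu_j$ than reward $0$. Hence the two factors move in the same direction if $i=j$, and in opposite directions otherwise. The product is accordingly a submartingale or a supermartingale, and optional stopping finishes the proof. ∎

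## 3 Incentives under a Weaker Warm Start

Fix $0<\eta\le\gamma/8$ and $n_0=\lceil\eta^{-2}\rceil$. Define
$$\nu_j=\min\{n\ge n_0:\ |\tilde\mu_{j,n}-\bar X_{j,n}|\le\eta\}.$$
Call arm $j$ *starved* if it has fewer than $n_0$ samples, *settled* if it has at least $\nu_j$ samples, and *pending* otherwise. An algorithm can tell from its data which case holds.

**Theorem 3.1.** *Let $\mathsf{ALG}$ be a bandit algorithm that halts at a stopping time bounded by a constant $T_0$. Suppose that when it halts, for all arms $i,j$, possibly equal:*

1. $\Pr[\,j\text{ is starved and }\max_k\mu_k\le s_j\mid A^*=i\,]\le\eta$;
2. $\Pr[\,j\text{ is pending}\,]\le\delta^2$.

*Continue $\mathsf{ALG}$ in any way, and use Thompson Sampling in a fixed round $t>T_0$. Then $\mathbb E[\mu_i-\mu_j\mid A_t=i]\ge\gamma/8$ for all $i\ne j$. In particular, round $t$ is BIC.*

**Remark 3.2.** Suppose every arm almost surely has $\lceil\eta^{-2}\ln(2/\delta)\rceil$ samples. Then no arm is starved, and condition 2 follows from Lemma 3.5 below. Taking $\eta=\varepsilon/8$ recovers the theorem of [11].

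The theorem suggests an adaptive warm start with total budget
$$N_*=\big\lceil 2\eta^{-2}(K+\ln(1/\delta))\big\rceil\ \ge Kn_0.$$

> **Procedure $\mathsf{Settle}(S)$.** Sample each arm in $S$ exactly $n_0$ times. Then repeatedly sample the first pending arm in $S$. Halt when none is pending or when $N_*$ samples have been taken.

**Corollary 3.3.** *Run $\mathsf{Settle}$ on all arms with $\eta=\gamma/8$, and fill unused rounds arbitrarily. Then Thompson Sampling is BIC in every round after*
$$T_0=\big\lceil128\,\gamma^{-2}(K+\ln(1/\delta))\big\rceil=O\big(\varepsilon^{-2}(K+\log(1/\delta))\big).$$

If we count non-BIC recommendations in expectation, then $\delta$ disappears and no separate procedure is needed.

**Theorem 3.4.** *Run Thompson Sampling from the first round. Recommendation $i$ is BIC in every round $t\ge4/(\varepsilon^2\delta_i)$. Hence the expected number of non-BIC recommendations issued over an infinite horizon is at most $4K/\varepsilon^2$.*

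### 3.1 Proofs

*Proof of Theorem 3.1.* Fix $i,j$, possibly equal. Let $\tau$ be the time at which $j$ becomes settled, or the halting time if that comes first. Put $D=\mu_j-\mathbb E^\tau[\mu_j]$, so that $c_{ij}(\tau)=\mathbb E[D\,\mathbf 1\{A^*=i\}]$.

Consider first the event $\{A^*=i,\ \max_k\mu_k>s_j\}$. It is null if $i=j$. Otherwise it almost surely equals $B_{ij}\cap\{\mu_i>s_j\}$, which does not involve $\mu_j$. The posterior at $\tau$ is a product measure, so this event contributes exactly zero to $c_{ij}(\tau)$.

Split the rest of $\{A^*=i\}$ according to the status of $j$ at time $\tau$.

- *Settled.* Here $|D|\le\eta+\xi_{j,n_0}$. Since (2.4) holds for every $\mu$, the contribution has absolute value at most $2\eta\delta_i$.
- *Starved.* Since $|D|\le1$, condition 1 bounds the contribution by $\eta\delta_i$.
- *Pending.* This event is $\mathcal F_\tau$-measurable, and $\bar X_{j,n_0}$ is known on it. The posterior mean minimizes squared error, so
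$$\mathbb E[D^2\mathbf 1\{\text{pending}\}]\le\mathbb E[(\mu_j-\bar X_{j,n_0})^2]\le\eta^2/4.$$
Cauchy–Schwarz and condition 2 bound the contribution by $\eta\delta/2\le\eta\delta_i/2$.

Thus $|c_{ij}(\tau)|\le\frac72\eta\delta_i$, and Lemma 2.1 gives the same bound for $|c_{ij}(t-1)|$. For $i\ne j$, equation (2.5) now yields $\mathbb E[\mu_i-\mu_j\mid A_t=i]\ge\gamma-7\eta\ge\gamma/8$. ∎

Next we show that arms settle quickly under the prior.

**Lemma 3.5.** *We have $\Pr[\nu_j>n]\le2e^{-2n\eta^2}$ for $n\ge n_0$. Moreover, $\mathbb E[\nu_j]\le2\eta^{-2}$ and $\Pr[\sum_j\nu_j>N_*]\le\delta^2$.*

*Proof.* The difference $\tilde\mu_{j,n}-\bar X_{j,n}$ is a conditional expectation of $\mu_j-\bar X_{j,n}$. By Jensen's inequality and Hoeffding's lemma, its moment generating function at $\theta$ is at most $e^{\theta^2/(8n)}$. This gives the first claim.

With $a=\eta^2\le1/64$, it follows that
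$$\mathbb E[e^{a\nu_j}]=e^{an_0}+(e^a-1)\sum_{n\ge n_0}e^{an}\Pr[\nu_j>n]\le e^{1+a}+2e^{a-1}<4.$$
Jensen's inequality gives $\mathbb E[\nu_j]\le(\ln4)/a$. The $\nu_j$ are independent, so $\Pr[\sum_j\nu_j>N_*]\le4^Ke^{-aN_*}\le\delta^2$. ∎

*Proof of Corollary 3.3.* No arm is starved, and an arm can be pending only if $\sum_j\nu_j>N_*$. Apply Lemma 3.5 and Theorem 3.1. ∎

For Theorem 3.4 we apply the potential of [5] to a single event.

**Lemma 3.6.** *Let $B\subseteq\{A^*=j\}$ be an event determined by $\mu$. Under Thompson Sampling,*
$$\sum_{n=0}^{t-1}\big|\mathbb E[(\mu_j-\mathbb E^n[\mu_j])\mathbf 1_B]\big|\le\sqrt{2t\Pr[B]}.$$

*Proof.* Write $b_n=\Pr^n[B]$, $m=\mathbb E^n[\mu_j]$, $m'=\mathbb E^n[\mu_j\mid B]$ and $d_n=m'-m$, taking $m'=m$ if $b_n=0$. The $n$-th summand is at most $\mathbb E[b_n|d_n|]$.

If arm $j$ is sampled in round $n+1$, Bayes' rule shows that $\sqrt{b_{n+1}}$ has conditional expectation
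$$\sqrt{b_n}\Big(\sqrt{mm'}+\sqrt{(1-m)(1-m')}\Big)\le\sqrt{b_n}\sqrt{1-d_n^2}\le\sqrt{b_n}\,(1-d_n^2/2).$$
If another arm is sampled, the conditional expectation is at most $\sqrt{b_n}$ by concavity. Arm $j$ is sampled with probability at least $b_n$, so telescoping gives $\sum_n\mathbb E[b_n^{3/2}d_n^2]\le2\sqrt{b_0}$. Also $\sum_{n<t}\mathbb E[\sqrt{b_n}]\le t\sqrt{b_0}$. Cauchy–Schwarz combines these two bounds into the claim. ∎

*Proof of Theorem 3.4.* Fix $j\ne i$ and let $p=\Pr[B_{ij}]\ge\delta_i$. Apply Lemma 3.6 to arm $i$ and the event $\{A^*=i\}$. With Lemma 2.1, this gives $|c_{ii}(t-1)|\le\sqrt{2\delta_i/t}$.

Next take $B=B_{ij}\setminus\{A^*=i\}\subseteq\{A^*=j\}$. Under every posterior, $\mu_j$ is independent of $B_{ij}$, so
$$c_{ij}(n)=-\mathbb E[(\mu_j-\mathbb E^n[\mu_j])\mathbf 1_B].$$
The same two lemmas give $|c_{ij}(t-1)|\le\sqrt{2(p-\delta_i)/t}$. By (2.2) and (2.5),
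$$\mathbb E[(\mu_i-\mu_j)\mathbf 1\{A_t=i\}]\ge\varepsilon p-\sqrt{2\delta_i/t}-\sqrt{2(p-\delta_i)/t}\ge\varepsilon p-2\sqrt{p/t}.$$
This is nonnegative for $t\ge4/(\varepsilon^2\delta_i)$. Each earlier round recommends $i$ with probability $\delta_i$, so arm $i$ contributes at most $4/\varepsilon^2$ non-BIC recommendations in expectation. ∎

## 4 Collecting the Warm Start in Linear Time

We now meet the hypothesis of Theorem 3.1 in a BIC way. Call an instance *$(\alpha,\rho)$-regular* if it satisfies (2.1) and
$$\Pr[\mu_j\ge h_j]\ge\rho\quad\text{for all }j,\qquad\text{where }h_j=\min\{s_j-\alpha/2,\ \mu_1^0+\alpha/2\}.$$
It is enough that each prior put mass $\rho$ near the top of *its own* support. In particular, every instance satisfying (2.1) is regular for some $\rho>0$.

Throughout this section, $\eta=\alpha/16$, so $\eta\le\gamma/8$ by (2.3). For $\ell=1,\dots,\lceil1/\eta\rceil$, define the *level* and the *layer*
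$$x_\ell=1-(\ell-1)\eta,\qquad S_\ell=\{j:\ x_\ell-\eta<s_j\le x_\ell\}.$$
The layers partition the arms, since $s_j\ge\mu_j^0\ge\alpha$. Empty layers are ignored.

The algorithm processes the layers in order. Layer $\ell$ is explored only if a *gate* is open, meaning that no earlier arm appears to exceed $x_\ell$. Behind the gate, the algorithm tests one random *pilot* arm, doubling the probability of having done so in each phase. Recommendations of a successful pilot then pay for sampling the whole layer.

To keep these activities separate, give each arm five tapes, independent given $\mu$: *seed*, *pilot*, *settle*, *probe* and *spare*. Each subroutine reads its own tape and computes averages and posterior means from that tape alone. All other rounds read the spare tape. This bookkeeping does not change the model.

**Gates.** Let $n_1=\lceil\eta^{-2}\ln(1/\eta)\rceil$. The next procedure estimates the largest mean in a layer, using a number of samples linear in the size of the layer.

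> **Procedure $\mathsf{Probe}(S)$.** Sample each arm in $S$ exactly $n_1$ times. Let $Y_k$ be the smallest of the averages $\bar X_{k,n}$, $n\ge n_1$, observed so far. Take $n_1|S|$ further samples, each from an arm with the largest current $Y_k$, breaking ties by index. Return $Y(S)=\max_{k\in S}Y_k$.

The value $Y(S)$ is a function of the probe tapes, so it is defined even if the procedure is never run. The gate of layer $\ell$ is the event
$$\Gamma_\ell=\{Y(S_m)\le x_\ell+\eta\ \text{ for all }m<\ell\}.$$
These events decrease with $\ell$. The means and tapes of arms in layers $\ell,\ell+1,\dots$ are independent of $\Gamma_\ell$.

**Lemma 4.1.** *Let $j\in S_\ell$.*

(a) *If $\max_k\mu_k\le x_\ell$, then $\Pr[\Gamma_\ell\mid\mu]\ge1-\eta$. In particular, $\Pr[\Gamma_\ell]\ge(1-\eta)\delta_j>0$.*

(b) *For every $k\ne j$, we have $\mathbb E[\mu_k\mid\Gamma_\ell]\le\min\{\mu_k^0,\ h_j-4\eta\}$.*

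*Proof.* Put $y=x_\ell+\eta$ and $\sigma_k=\min\{n\ge n_1:\bar X_{k,n}\le y\}$, computed on the probe tape and possibly infinite. We claim that
$$Y(S)\le y\iff\sum_{k\in S}\sigma_k\le2n_1|S|. \tag{4.1}$$
Note that $Y_k\le y$ exactly when arm $k$ has at least $\sigma_k$ samples. This proves the forward implication. If $Y(S)>y$, then every additional sample went to an arm that had fewer than $\sigma_k$ samples. Each arm therefore ends with at most $\sigma_k$ samples, and one ends with strictly fewer. This proves the converse.

(a) By Hoeffding's inequality,
$$\mathbb E[\sigma_k-n_1\mid\mu]\le\sum_{n\ge n_1}e^{-2n\eta^2}\le\frac{\eta^2}{1-e^{-2\eta^2}}\le1.$$
By (4.1) and Markov's inequality, $\Pr[Y(S_m)>y\mid\mu]\le1/n_1\le\eta^2$. There are fewer than $1/\eta$ earlier layers, so a union bound suffices.

(b) Since $y\le s_j+2\eta$ and $\mu_k^0\le\mu_1^0$, it is enough to show that
$$\mathbb E[\mu_k\mid\Gamma_\ell]\le\min\{\mu_k^0,\ y-\alpha+\eta\}.$$
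As $y\ge\mu_j^0$, condition (2.1) gives $\mathbb E[(y-\mu_k)_+]\ge\alpha$.

Suppose $k$ lies in layer $\ell$ or later. Then $\mu_k\le y$ and $\mu_k$ is independent of $\Gamma_\ell$. Hence $\mathbb E[\mu_k\mid\Gamma_\ell]=\mu_k^0\le y-\alpha$.

Suppose instead that $k$ lies in an earlier layer, and condition on the probe tapes of all other arms. By (4.1), the gate is either impossible or equal to $F=\{\sigma_k\le b\}$ for some $b\ge n_1$. The probability $\Pr[F\mid\mu_k]$ is nonincreasing in $\mu_k$, so FKG gives $\mathbb E[\mu_k\mid F]\le\mu_k^0$.

Moreover, $(y-\bar X_{k,\sigma_k})\mathbf 1_F\ge(y-\bar X_{k,n_1})_+$. By (2.4) and Jensen's inequality,
$$\mathbb E[(y-\mu_k)\mathbf 1_F]\ge\mathbb E[(y-\bar X_{k,n_1})_+]-\mathbb E[\xi_{k,n_1}]\ge\mathbb E[(y-\mu_k)_+]-\eta\ge\alpha-\eta>0.$$
Thus $\mathbb E[\mu_k\mid F]\le y-\alpha+\eta$. Averaging over the other tapes completes the proof. ∎

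**The pilot test.** Let $L=\lceil8/(\rho\eta^2)\rceil$. The *pilot test* for arm $j$ reads its pilot tape until the arm is settled on that tape, or until $L$ entries have been read. By Lemma 3.5, its expected length is at most $2\eta^{-2}$. Let $H_j$ be the event that the test ends with the arm settled and with posterior mean at least $h_j-2\eta$. This event is determined by the pilot tape.

**Lemma 4.2.** *For $j\in S_\ell$ and $k\ne j$, we have $\mathbb E[(\mu_j-\mu_k)\mathbf 1_{H_j}\mid\Gamma_\ell]\ge\lambda$, where $\lambda=\rho\eta$.*

*Proof.* The event $H_j$ holds if $\mu_j\ge h_j$, $\xi_{j,n_0}\le\eta$ and $\nu_j\le L$ on the pilot tape. By (2.4) and Markov's inequality, $\Pr[H_j]\ge\frac34\rho-\frac14\rho=\rho/2$.

By the definition of $H_j$, we have $\mathbb E[\mu_j\mid H_j]\ge h_j-2\eta$. The pair $(\mu_j,H_j)$ is independent of $(\mu_k,\Gamma_\ell)$. Lemma 4.1(b) therefore gives the lower bound $2\eta\Pr[H_j]\ge\lambda$. ∎

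**Bootstrapping.** Let $n_z=\lceil(2/\alpha)\ln(8/\alpha^2)\rceil$ and $\zeta=(\alpha/2)^{K(n_z+3)}$. Let $Z_j$ be the event that the first $n_z$ seed entries of every arm $k<j$ are zero.

**Lemma 4.3.** *The quantity $\mathbb E[(\mu_j-\mu_k)\mathbf 1_{Z_j}]$ is at least $\zeta$ if $k<j$, and at least $0$ if $k>j$.*

*Proof.* For $k>j$ it equals $(\mu_j^0-\mu_k^0)\Pr[Z_j]\ge0$.

For $k<j$, put $v=1-\mu_j^0+\alpha/2\in[\alpha/2,1]$. Then $1-\mu_j^0\le v(1-\alpha/2)$. Also $\Pr[\mu_k\le\mu_j^0-\alpha/2]\ge\alpha/2$ by (2.1). Hence
$$\mathbb E[(\mu_j^0-\mu_k)(1-\mu_k)^{n_z}]\ge\frac{\alpha^2}4v^{n_z}-(1-\mu_j^0)^{n_z}\ge\frac{\alpha^2}8v^{n_z}\ge(\alpha/2)^{n_z+3}.$$
Likewise, every other arm before $j$ produces $n_z$ zeros with probability at least $(\alpha/2)^{n_z+1}$. Multiply these bounds using independence. ∎

**The algorithm.** Let $\mathsf{Collect}(S_\ell)$ denote $\mathsf{Settle}(S_\ell)$ followed by $\mathsf{Probe}(S_\ell)$. It takes at most $M=N_*+2n_1K$ samples. Let $a_j$ be the expected number of these that go to arm $j$ under the prior, and set
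$$w_j=\frac{a_j}{\sum_{k\in S_\ell}a_k}\ge\frac{a_j}M\qquad(j\in S_\ell).$$
The remaining parameters are
$$R=\lceil\log_2(2/\zeta)\rceil,\qquad p_r=2^{r-R},\qquad W=\lceil2/(\eta^2\lambda)\rceil,\qquad W'=\lceil2M/\lambda\rceil.$$

> **Algorithm $\mathsf{GatedExploration}$.** Whenever no arm is prescribed below, *exploit*: recommend an arm with the largest posterior mean given all data. Every phase lasts for its full stated length.
>
> **Seeding.** For $j=1,\dots,K$, use a phase of $n_z$ rounds. If $Z_j$ holds, recommend $j$ throughout, reading its seed tape.
>
> **For each layer $\ell$ in order,** independently draw a pilot $J\in S_\ell$ from $w$ and a uniform $U\in[0,1]$. Then run the following phases.
>
> 1. *Bootstrap phase* ($L$ rounds). If $U>1/2$ and $Z_J$ holds, recommend $J$ throughout. If $U\le p_0$ and $\Gamma_\ell$ holds, recommend $J$ throughout, reading its pilot tape.
> 2. *Doubling phases* $r=1,\dots,R$ ($W+L$ rounds each). If $\Gamma_\ell$ holds:
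>    - when $U\le p_{r-1}$ and $H_J$ holds, recommend $J$ throughout;
>    - when $p_{r-1}<U\le p_r$, run the pilot test for $J$, starting at a uniformly random one of the first $W$ rounds.
> 3. *Collection phase* ($W'+M$ rounds). If $\Gamma_\ell$ holds:
>    - reserve $M$ consecutive rounds, starting at a uniformly random one of the first $W'$, and run $\mathsf{Collect}(S_\ell)$ in them;
>    - in each unreserved round, recommend $J$ if $H_J$ holds.

Every event is known when it is needed. Seeding determines all the $Z_j$. If an earlier gate was closed, then $\Gamma_\ell$ fails; otherwise all earlier probes were run, and they determine $\Gamma_\ell$. Finally, $H_J$ is known on $\Gamma_\ell\cap\{U\le p_r\}$ after doubling phase $r$, counting the bootstrap as phase $0$, and $p_R=1$.

**Lemma 4.4.** *$\mathsf{GatedExploration}$ is BIC.*

*Proof.* Fix a round and arms $j\ne k$. The algorithm knows when it is exploiting, so exploitation contributes nonnegatively to the BIC constraint. It remains to show that
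$$Q=\mathbb E[(\mu_j-\mu_k)\mathbf 1\{j\text{ is prescribed}\}]\ge0.$$
During seeding, this is Lemma 4.3. While layer $\ell$ is processed, we may assume $j\in S_\ell$.

In the bootstrap phase,
$$Q=w_j\Big(\tfrac12\mathbb E[(\mu_j-\mu_k)\mathbf 1_{Z_j}]+p_0\,\mathbb E[(\mu_j-\mu_k)\mathbf 1_{\Gamma_\ell}]\Big).$$
For $k<j$, the bracket is at least $\zeta/2-p_0\ge0$. For $k>j$, both terms are nonnegative, because $\mathbb E[\mu_j\mid\Gamma_\ell]=\mu_j^0\ge\mu_k^0\ge\mathbb E[\mu_k\mid\Gamma_\ell]$.

In doubling phase $r$, condition on $\Gamma_\ell$ and $J=j$. The first branch contributes at least $p_{r-1}\lambda$, by Lemma 4.2. The length of the pilot test is independent of $\Gamma_\ell$, so the test occupies the given round with probability at most
$$(p_r-p_{r-1})\cdot\frac{2\eta^{-2}}W\le p_{r-1}\lambda.$$
Since $\mu_j-\mu_k\ge-1$, we get $Q\ge0$.

In the collection phase, condition on $\Gamma_\ell$. The round is unreserved with probability at least $1-M/W'\ge1/2$, independently of the means, the tapes and $J$. Unreserved rounds thus contribute at least $w_j\lambda/2$. The run of $\mathsf{Collect}(S_\ell)$ is independent of $\Gamma_\ell$ and of its starting round. So it samples $j$ in the given round with probability at most $a_j/W'\le w_j\lambda/2$. Again $Q\ge0$. ∎

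**The end-to-end guarantee.**

**Theorem 4.5.** *On every $(\alpha,\rho)$-regular instance, $\mathsf{GatedExploration}$ followed by Thompson Sampling is BIC in all rounds. Consequently,*
$$T_{\rm sw}=O\!\left(\frac K\rho\cdot\frac{\log^2(2/\alpha)}{\alpha^5}\right).$$

*Proof.* The algorithm has a fixed length
$$T_0\le Kn_z+\lceil1/\eta\rceil\big(L+R(W+L)+W'+M\big).$$
Here $R=O(K\alpha^{-1}\log^2(2/\alpha))$ and $W+L=O(\rho^{-1}\alpha^{-3})$. By (2.3), $W'+M=O(K\rho^{-1}\alpha^{-3}\log(2/\alpha))$. This gives the stated bound, and Lemma 4.4 covers the first $T_0$ rounds.

For the later rounds, consider an auxiliary algorithm $\mathsf{Core}$, which need not be BIC. For each layer in order, it runs $\mathsf{Collect}(S_\ell)$ if $\Gamma_\ell$ holds, and it does nothing else. We check the conditions of Theorem 3.1.

- An arm $j\in S_\ell$ is starved only if $\Gamma_\ell$ fails. Since $s_j\le x_\ell$, Lemma 4.1(a) gives condition 1.
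- The first samples of each arm come from its settle tape. So an arm is pending only if the counts $\nu_k$ on the settle tapes sum to more than $N_*$. Lemma 3.5 gives condition 2.

Continue $\mathsf{Core}$ by simulating $\mathsf{GatedExploration}$ from its first round. Feed the stored samples to the calls of $\mathsf{Collect}$, and make a real pull for every other simulated round. After $T_0$ pulls in total, exactly the same tape entries have been read as in $\mathsf{GatedExploration}$. The posterior does not depend on the order of the samples, so Thompson Sampling behaves identically after the two algorithms. By Theorem 3.1, it is BIC in every round after $T_0$. ∎

Call a collection of priors *non-dominant* if $\Pr_{\mu\sim\mathcal P}[\mu<\mathbb E[\mathcal P']]>0$ for all members $\mathcal P,\mathcal P'$, possibly equal.

**Corollary 4.6.** *If all priors come from a finite non-dominant collection $\mathcal C$, then $T_{\rm sw}=O_{\mathcal C}(K)$. The algorithm of Theorem 4.5 has Bayesian regret $O(\sqrt{KT})+O_{\mathcal C}(K)$.*

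*Proof.* Choose $\alpha>0$ valid for all ordered pairs in $\mathcal C$. Let $\rho>0$ be the least mass that a member of $\mathcal C$ puts within $\alpha/2$ of the top of its support. Neither depends on $K$, so Theorem 4.5 gives the first claim. Thompson Sampling has Bayesian regret at most $14\sqrt{KT}$ from any prior [1, Theorem 1]. Apply this to the posterior at time $T_0$. ∎

**Remark 4.7.** The possibly infinite easy collections of [11] are covered too. If $\mathbb E[(\mu_j-\mu_1^0)_+]\ge\alpha$ for all $j$, then one may take $\rho=\alpha/2$. This gives $T_{\rm sw}=O_\alpha(K)$.

## 5 Lower Bounds on the Warm Start

Call a $t$-round algorithm, BIC or not, a *successful warm start* if Thompson Sampling is BIC in round $t+1$. We first show that the bounds of Section 3 are optimal, and that adaptivity is needed in Corollary 3.3.

**Theorem 5.1.** *Let $K$ exceed a sufficiently large absolute constant, let $0<\varepsilon_0\le1/100$, and let $\varepsilon_0^K\le\delta_0\le1/(K+1)$. Each statement below holds for some instance with $\varepsilon\ge\varepsilon_0$ and $\delta\ge\delta_0$.*

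(a) *Every successful warm start has length $\Omega(\varepsilon_0^{-2}(K+\log(1/\delta_0)))$.*

(b) *If $\delta_0\le6^{-2K}$, every successful warm start whose sample counts are fixed in advance has length $\Omega(\varepsilon_0^{-2}K\log(1/\delta_0))$.*

(c) *Thompson Sampling, run from the first round, issues $\Omega(K\varepsilon_0^{-2})$ non-BIC recommendations in expectation.*

The dependence on $K$ and $\rho$ in Section 4 is optimal as well.

**Theorem 5.2.**

(a) *Let $\mathcal C$ be a finite non-dominant collection whose members do not all have the same mean. The worst-case switching time over $K$-armed instances from $\mathcal C$ is $\Theta_{\mathcal C}(K)$.*

(b) *For large $K$ and $e^{-K/144}\le\rho\le1/20$, the worst-case switching time over $(1/60,\rho)$-regular instances is $\Theta(K/\rho)$.*

In the case excluded from part (a), all prior means are equal and $T_{\rm sw}=0$ by [11].

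We use two facts in the proofs. First, by (2.5) and Lemma 2.1, Thompson Sampling's recommendation $i\ne1$ can be BIC in round $t+1$ only if
$$\mathbb E\big[\mathbb E^t[\mu_i]\mid A^*=i\big]\ge\mathbb E[\mu_1\mid A^*=i]. \tag{5.1}$$

Second, consider two priors supported in a common subinterval of $[1/4,3/4]$ of length $w$. The corresponding laws $\Lambda,\Lambda'$ of $m$ tape entries satisfy
$$\sum_x\frac{\Lambda'(x)^2}{\Lambda(x)}\le(1+6w^2)^m. \tag{5.2}$$
For point masses at $p$ and $p'$, the sum equals $\big(1+\frac{(p-p')^2}{p(1-p)}\big)^m$. The general case follows from joint convexity of $(a,b)\mapsto a^2/b$.

### 5.1 Many similar arms

Let $K\ge6$ and $0<\Delta\le1/4$. In *Instance I*, $\mu_i=\frac12+\Delta u_i$, where $u_1$ has density $2u$ on $[0,1]$ and the other $u_i$ are uniform on $[0,1]$. Direct integration gives $\varepsilon=\Delta/12$. Viewing $u_1$ as the maximum of two uniforms, we get, for $i\ge2$,
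$$\delta=\delta_i=\frac1{K+1},\qquad \mathbb E[u_1\mid A^*=i]=\frac23\cdot\frac{K+1}{K+2}\ge\frac7{12}.$$

**Lemma 5.3.** *In Instance I, let $N_i$ be the number of samples of arm $i\ge2$ in the first $t$ rounds. If Thompson Sampling's recommendation $i$ is BIC in round $t+1$, then $\mathbb E[N_i]\ge(48\Delta)^{-2}$.*

*Proof.* Put $V=\mathbb E^t[u_i]-\frac12$. By (5.1), $\mathbb E[V\mid A^*=i]\ge1/12$.

A sample of arm $i$ moves the posterior mean of $u_i$ by at most $4\Delta$ times the posterior variance of $u_i$, hence by at most $\Delta$. Orthogonality of martingale increments gives $\mathbb E[V^2]\le\Delta^2\mathbb E[N_i]$. Let $m=\lfloor1/(9\Delta^2)\rfloor$ and
$$f=|V|\,\mathbf 1\{N_i\le m\}+\tfrac12\mathbf 1\{N_i>m\}.$$
Then $f\ge V$, and Markov's inequality gives $\mathbb E[f^2]\le4\Delta^2\mathbb E[N_i]$.

The variable $f$ is determined by the other arms' means and tapes, the algorithm's randomness, and the first $m$ entries $X$ of tape $i$. Conditioning on $A^*=i$ changes the law of these objects by the density
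$$(K+1)(1-z)\,\frac{\Lambda_z(X)}{\Lambda(X)},\qquad z=\max_{k\ne i}u_k,$$
where $\Lambda$ is the prior law of $X$ and $\Lambda_z$ is its law given $u_i>z$.

The variable $z$ is distributed as the maximum of $K$ uniforms, so $(K+1)^2\,\mathbb E[(1-z)^2]\le2$. By (5.2), the density has second moment at most $2e^{2/3}<4$. Cauchy–Schwarz now gives
$$\tfrac1{12}\le\mathbb E[f\mid A^*=i]\le4\Delta\sqrt{\mathbb E[N_i]}.\qquad∎$$

### 5.2 Arms that are rarely good

*Instance II* has $K_1$ common arms followed by $K-K_1\ge1$ rare arms.

- A *common* arm has mean $\frac12-\Delta/q$ with probability $q$, and mean $\frac12$ otherwise.
- A *rare* arm is *good*, with mean $\frac12+\Delta$, with probability $r$. Otherwise its mean is $\frac12-2\Delta$ or $\frac12-3\Delta$, with equal probability.

We require
$$0<2\Delta\le q\le\frac16,\qquad 10q^{K_1-1}\le r\le\frac1{20(K-K_1)}.$$
Every prior mean is at least $\frac12-\frac52\Delta$. Considering only the lowest value of each prior shows that (2.1) holds with $\alpha=\Delta/5$.

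**Lemma 5.4.** *In Instance II, let $G$ be the event that rare arm $i$ is good. After a successful warm start of length $t$, the posterior probability $\pi=\Pr^t[G]$ satisfies $\mathbb E[\pi^2]=\mathbb E[\pi\mathbf 1_G]\ge r/4$.*

*Proof.* Let $F$ be the event that no other rare arm is good, so $\Pr[F]\ge19/20$. Arm $i$ is best on $G\cap F$. If it is best without being good, then $F$ holds and all common arms take their low value. Hence
$$\delta_i\ge\tfrac{19}{20}r,\qquad \Pr[G^c\mid A^*=i]\le q^{K_1}/r\le q/10.$$
The event $G\cap\{A^*=i\}$ is independent of $\mu_1$, so
$$\mathbb E[\mu_1\mid A^*=i]\ge\tfrac12-\Delta-\tfrac q{10}\cdot\tfrac\Delta q=\tfrac12-1.1\Delta.$$
On the other hand, $\mathbb E^t[\mu_i]\le\frac12-2\Delta+3\Delta\pi$. By (5.1), $\mathbb E[\pi\mid A^*=i]\ge0.3$. Therefore $\mathbb E[\pi\mathbf 1_G]\ge(0.3-q/10)\delta_i\ge r/4$. ∎

### 5.3 Proofs of the two theorems

*Proof of Theorem 5.1.* Take Instance I with $\Delta=12\varepsilon_0$. Summing Lemma 5.3 over $i\ge2$ shows that a successful warm start has length at least $t_*=(K-1)/(48\Delta)^2$. This proves (a) when $\delta_0>6^{-2K}$.

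Under Thompson Sampling, arms $2,\dots,K$ are symmetric. So for $t<t_*$, Lemma 5.3 shows that none of them is a BIC recommendation in round $t+1$. Their total probability is $(K-1)/(K+1)$, which proves (c).

Now suppose $\delta_0\le6^{-2K}$. Take Instance II with
$$\Delta=5\varepsilon_0,\qquad q=\delta_0^{1/(2K)},\qquad K_1=\lceil K/2\rceil,\qquad r=10q^{K_1-1}.$$
The requirements hold for large $K$, since $10\varepsilon_0\le\sqrt{\varepsilon_0}\le q\le1/6$. We have $\varepsilon\ge\Delta/5=\varepsilon_0$. Each common arm is best with probability at least $\frac56\cdot\frac{19}{20}\,q^{K_1-1}$, and each rare arm with probability at least $\frac{19}{20}r$. Thus $\delta\ge q^{2K}=\delta_0$.

Suppose a rare arm is never sampled more than $N$ times. Then $\pi$ is a conditional expectation of the posterior probability of $G$ given $N$ entries of its tape. Lemma 5.4, Jensen's inequality and (5.2) with $w=4\Delta$ give
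$$r/4\le\mathbb E[\pi^2]\le r^2(1+96\Delta^2)^N.$$
Hence $N=\Omega(\varepsilon_0^{-2}\log(1/\delta_0))$. Since $\ln(1/\delta_0)\ge K$, this completes (a). If the sample counts are fixed in advance, the bound applies to each of the $\lfloor K/2\rfloor$ rare arms, which gives (b). ∎

*Proof of Theorem 5.2.* The upper bounds are Corollary 4.6 and Theorem 4.5. For the lower bounds, consider a BIC algorithm that switches to Thompson Sampling after round $T_0$.

(a) Give the first $K-1$ arms a common prior, and give arm $K$ a prior with smaller mean. Let $t\le T_0+1$ be the first round in which arm $K$ is recommended with positive probability. Its posterior mean before that round is $\mu_K^0$. At most $t-1$ other arms have been sampled, so the average posterior mean of the other arms is at least $\mu_1^0\big(1-\frac{t-1}{K-1}\big)$. Averaging the BIC constraints for recommendation $K$ gives
$$T_0\ge t-1\ge(K-1)(1-\mu_K^0/\mu_1^0).$$

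(b) Take Instance II with $\Delta=1/12$, $q=1/6$, $K_1=K-1$ and $r=\rho$. It is $(1/60,\rho)$-regular. Let $G$ be the event that arm $K$ is good, and let $\bar\mu$ be the average mean of the common arms. By Hoeffding's inequality, $\Pr[\bar\mu<3/8]\le\beta:=e^{-(K-1)/72}$. Pointwise,
$$24(\mu_K-\bar\mu)\le-1+6\cdot\mathbf 1_G+9\cdot\mathbf 1\{\bar\mu<3/8\}.$$

Let $g_t$ be the probability that arm $K$ is sampled within the first $t$ rounds. This event is independent of $\mu_K$. Since $\mathbb E[(\mu_K-\bar\mu)\mathbf 1\{A_t=K\}]\ge0$, we get
$$g_t-g_{t-1}\le\Pr[A_t=K]\le6\rho g_t+9\beta.$$
With $b=3\beta/(2\rho)$, this reads $(1-6\rho)(g_t+b)\le g_{t-1}+b$. As $g_0=0$, it follows that $g_t\le b\,e^{12\rho t}$.

If arm $K$ has not been sampled, then $\pi=\rho$. Lemma 5.4 therefore gives $\rho/4\le\rho(g_{T_0}+\rho)$, so $g_{T_0}\ge1/5$. Combining the two bounds on $g_{T_0}$,
$$T_0\ge\frac1{12\rho}\ln\frac{2\rho}{15\beta}=\Omega(K/\rho).\qquad∎$$

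## References

[1] S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson Sampling. *NeurIPS*, 2013.

[2] X. Hu, D. D. Ngo, A. Slivkins and Z. S. Wu. Incentivizing combinatorial bandit exploration. *NeurIPS*, 2022.

[3] A. Kalvit, A. Slivkins and Y. Gur. Incentivized exploration via filtered posterior sampling. arXiv:2402.13338, 2024.

[4] I. Kremer, Y. Mansour and M. Perry. Implementing the "wisdom of the crowd". *Journal of Political Economy*, 2014.

[5] T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

[6] Y. Mansour, A. Slivkins and V. Syrgkanis. Bayesian incentive-compatible bandit exploration. *Operations Research*, 2020.

[7] R. Ramalingam, O. Bastani and A. Roth. Prior-agnostic incentive-compatible exploration. arXiv:2602.20465, 2026.

[8] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson Sampling. *Journal of Machine Learning Research*, 2016.

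[9] B. Schiffer and M. Sellke. Geometry meets incentives: Sample-efficient incentivized exploration with linear contexts. arXiv:2506.01685, 2025.

[10] M. Sellke. Incentivizing exploration with linear contexts and combinatorial actions. *ICML*, 2023.

[11] M. Sellke and A. Slivkins. The price of incentivizing exploration: A characterization via Thompson Sampling and sample complexity. *Operations Research*, 2023. arXiv:2002.00558.
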